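# Distribution of the number of accessible fitness maxima in Fisher's geometric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fisher's geometric model with $L$ binary sites, $n$ traits and independent Gaussian mutational effects. The limit $L\to\infty$ is taken at fixed $n$, with the wild type at distance $O(\sqrt L)$ from the optimum. The number of local fitness maxima is then $2^L$ up to a power of $L$. We ask how many of them can be reached from a random genotype along paths of increasing fitness, with reversions allowed. For $n\ge2$ we prove that the accessible fraction tends to one in probability. For $n=1$ it is exponentially small, and the exponential growth rate of the number of accessible maxima is not self-averaging. This rate converges in distribution to a functional of the Poisson process formed by the smallest mutational effects. The lower edge of its support lies in $(0,1/4]$, and the upper edge is the Lyapunov exponent $\lambda\approx0.396$ of a product of random matrices. Both results also hold for the antiferromagnetic Hopfield model with $n$ Gaussian patterns.

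## 1. Introduction

Whether the ruggedness of a fitness landscape obstructs adaptation has been debated since the concept was introduced [1, 2]. When selection is strong and mutations are rare, a population moves by single mutations that increase fitness, and a path of this kind is called *accessible* [3]. The number of local maxima bounds the number of possible outcomes of this process, but it does not tell us how many of them are open to a given population.

In Fisher's geometric model (FGM), mutations at $L$ sites act additively on $n$ traits, and fitness decreases with the distance from an optimal phenotype [4]. Hwang, Park and Krug computed the mean of the number $\mathcal N$ of local maxima [5]. Park, Hwang and Krug then identified the typical scale $2^L/L^{1+n/2}$ of $\mathcal N$ and found its limit distribution for $n=1$ [6]. In their results the dimension $n$ has no effect at exponential order, and $\ln\mathcal N$ is self-averaging.

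Accessibility is best understood for uncorrelated landscapes, where it sets in at a sharp threshold of the fitness difference [7, 8]. For FGM the closest results are those of Krug and Oros [8] and of Pahujani and Krug [9], who build on work of Das *et al* [10]. For $n=1$, with alleles labelled so that all mutations increase the trait, they show that a maximum is accessible from all its subsets and supersets. Every maximum can therefore be reached from the two genotypes of extreme phenotype. For a typical maximum, however, this covers only about $2^{L/2}$ starting points. We are not aware of results for a typical starting genotype in any dimension (see [11] for a recent review).

Here we study the number $\mathcal A$ of maxima that are accessible from a random genotype, for fixed $n$ and a wild type within $O(\sqrt L)$ of the optimum. With two or more traits we find $\mathcal A/\mathcal N\to1$. With one trait $\mathcal A/\mathcal N$ is exponentially small, and $L^{-1}\ln\mathcal A$ remains random as $L\to\infty$. The reason is that a mutation of effect $O(1/L)$ can be gained and lost a number of times proportional to $L$ along a single accessible path, so that a few sites influence an extensive quantity.

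In the language of spin systems, we count the metastable states that zero-temperature single-spin-flip dynamics can reach after a quench from infinite temperature. For $n=1$ the spin system is the number partitioning problem, whose local minima and barriers were studied in [12, 13].

The model is defined in the next section. Section 3 treats one trait and section 4 treats two or more. Section 5 discusses the results, and the longer derivations are given in the appendices.

## 2. Fisher's geometric model

A genotype $\sigma=(\tau_1,\dots,\tau_L)\in\{0,1\}^L$ has the phenotype
$$
z(\sigma)=Q+\sum_{i=1}^L\tau_i\xi_i\in\mathbb R^n, \tag{1}
$$
where the $\xi_i$ are independent with standard Gaussian density $p$. Throughout, $n$ is fixed and $Q$ is deterministic with $|Q|=O(\sqrt L)$. A path of single mutations is accessible if $|z|$ decreases strictly along it. A site may mutate more than once. We write $\mathcal A$ for the number of local maxima accessible from a genotype $\sigma$ that is chosen uniformly and independently of the landscape. The abbreviation w.h.p. means with probability tending to one.

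We use three properties of the model. First, the displacements $v_i=(1-2\tau_i)\xi_i$ available at any fixed genotype are independent standard Gaussian vectors, and a mutation at site $i$ replaces $v_i$ by $-v_i$. Second, the random starting genotype satisfies w.h.p.
$$
2\sqrt L/\ln L\le|z(\sigma)|\le\tfrac12\sqrt L\ln L. \tag{2}
$$
Third, w.h.p.
$$
\mathcal N\ge2^LL^{-4n}. \tag{3}
$$
This is a weak form of the scaling found in [6], and it is proved in Appendix A.

The antiferromagnetic Hopfield model (AFHM) with energy $|\sum_is_i\xi_i|^2$, $s_i=2\tau_i-1$, corresponds to the choice $Q=-\frac12\sum_i\xi_i$. It has the same three properties, so everything below applies to its local energy minima as well.

## 3. Limit distribution in one-dimensional phenotype space

### 3.1. Jumps and slides

Let $n=1$. We describe the phenotype by its *position* $y=-2|z|$ and its *side* $\operatorname{sgn}z$. Site $i$ is represented by a *peg* at $x_i=-|v_i|$, whose *colour* is the sign of its current displacement. A mutation is beneficial exactly when $x_i>y$ and its colour is opposite to the side. There are two cases.

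- If $|v_i|>|z|$, the mutation overshoots the optimum. This is a *jump*: $y\mapsto2x_i-y$, and the side changes.
- Otherwise it is a *slide*: $y\mapsto y+2|v_i|$, and the side is unchanged.

In both cases the peg changes colour. Since $y$ increases, pegs behind the position are frozen, and no peg is jumped twice.

The spacing of the pegs and the smallest $|v_i|$ are both of order $1/L$, which suggests the following local problem. Let $0=x_1<x_2<\cdots$ be pegs with independent standard exponential gaps and independent fair colours. Let $\Pi=\{0<\pi_1<\pi_2<\cdots\}$ be a set of slide sizes without finite accumulation point, possibly empty. Each slide has a colour. Slide $j$ is allowed when its colour is opposite to the side, and it adds $2\pi_j$ to $y$ and then changes colour. Jumps obey the rule above.

A *play* is a sequence of allowed moves that begins and ends with a jump, starting from any position, side and colouring of the slides. Its *pattern* is the set of pegs jumped. Let $N_T(\Pi)$ be the number of patterns on the first $T$ pegs, including the empty one.

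The restriction of a pattern to consecutive pegs is a pattern, so $\ln N_T$ is subadditive. By Kingman's subadditive ergodic theorem [14], almost surely and in mean,
$$
\frac{\ln N_T(\Pi)}T\to\gamma(\Pi)\equiv\inf_T\frac{\langle\ln N_T(\Pi)\rangle}T, \tag{4}
$$
where $\langle\cdots\rangle$ is the average over the pegs at fixed $\Pi$.

### 3.2. The limit distribution

Let $\lambda$ be the top Lyapunov exponent of a product of independent matrices, each equal to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ with probability $1/2$. This constant is familiar from Minkowski's question mark function [15]. Its numerical value, about $0.396$, is not used in the proofs.

**Theorem 1.** *Let $n=1$ and $|Q|=O(\sqrt L)$. As $L\to\infty$, $L^{-1}\ln\mathcal A$ converges in distribution to*
$$
\Sigma=\int_{-\infty}^\infty p(a)\,\gamma\big(e^{-a^2/2}\,\Pi\big)\,da, \tag{5}
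$$
*where $\Pi$ is a Poisson process of unit intensity on $(0,\infty)$. The smallest and largest points of the support of $\Sigma$ are $\gamma(\emptyset)$ and $\lambda$, and*
$$
0<\gamma(\emptyset)\le\tfrac14<\tfrac12\ln2\le\lambda\le\ln\tfrac32. \tag{6}
$$

Thus $\Sigma$ is not constant, and by (3) the accessible fraction is w.h.p. at most $(3/4)^{L-o(L)}$. We prove the convergence here and the statements about the support in Appendix E.

By (2) we may treat the initial phenotype as a free parameter with $L^{0.4}\le|z|\le L^{0.6}$. The upper bound below holds for the maximum of $\mathcal A$ over this range, and the lower bound holds for the minimum.

### 3.3. Upper bound

Divide the pegs into blocks $b$ of $T$ consecutive pegs. Let $N_b$ be the number of patterns of block $b$ when all the $|v_i|$ are admitted as slide sizes. In Appendix B we couple the landscapes to a single Poisson process $\Pi$ such that, in probability given $\Pi$,
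$$
\frac1L\sum_b\ln N_b\to\frac1T\int p(a)\big\langle\ln N_T(e^{-a^2/2}\Pi)\big\rangle\,da. \tag{7}
$$

The slides of an accessible path have total size at most $L^{0.6}$, and w.h.p. at most $L^{0.8}$ sites have $|v_i|\le L^{-0.2}$. The set $U$ of sites used in slides therefore has at most $2L^{0.8}$ elements. There are $e^{o(L)}$ choices for $U$ and for the final state of the blocks that meet $U$. In every other block the mutated sites form a pattern. Hence $\mathcal A\le e^{o(L)}\prod_bN_b$. Letting $L\to\infty$ and then $T\to\infty$ gives $L^{-1}\ln\mathcal A\le\Sigma+o(1)$ w.h.p.

### 3.4. Lower bound

Plays of different blocks cannot simply be concatenated, because each needs its own initial position and colouring of the slides. Call $x_i-y$ the *margin* of a jump, and call the sum of the distinct slide sizes used in a play its *weight*.

Fix $0<\eta<1/10$ and put $\epsilon=T^{-3/2}$. Let $\widetilde N_T$ count the patterns that have a play with all margins greater than $\epsilon$ and weight less than $\eta T$, again including the empty pattern. Appendix C shows that these restrictions cost nothing at exponential order:
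$$
T^{-1}\langle\ln\widetilde N_T(\Pi)\rangle\to\gamma(\Pi). \tag{8}
$$
In Appendix D we join such plays, using spacers of $\lceil10\eta T\rceil$ pegs between the blocks. The result is
$$
\liminf_{L\to\infty}\frac{\mathbb E[\ln\mathcal A\mid\Pi]}L\ge\frac1T\int p(a)\big\langle\ln\widetilde N_T(e^{-a^2/2}\Pi)\big\rangle\,da-10\eta-\beta_T, \tag{9}
$$
where $\beta_T$ does not depend on $\Pi$, and $\beta_T\to0$ as $T\to\infty$ at fixed $\eta$. By (8) the right-hand side tends to $\Sigma$ as $T\to\infty$ and then $\eta\to0$. Since $L^{-1}\ln\mathcal A$ is bounded, this and the upper bound give convergence in probability to $\Sigma$ under the coupling.

## 4. Accessibility in higher dimensions

**Theorem 2.** *Let $n\ge2$ be fixed and $|Q|=O(\sqrt L)$. Then $\mathcal A/\mathcal N\to1$ in probability. This remains true if only paths whose length exceeds the Hamming distance by $o(L)$ are admitted. For $Q=0$ the global maximum is w.h.p. accessible from all but a vanishing fraction of the genotypes.*

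### 4.1. Reduction to a fixed pair of genotypes

We build the path backwards, and call a path *ascending* if $|z|$ increases strictly along it. Fix genotypes $\sigma^*$ and $\sigma$ that differ on a set $F$ of sites with $L/3\le|F|\le2L/3$. Let $v_i$ be the displacements at $\sigma^*$, and put $D=\sum_{i\in F}v_i$. We prove that the following holds outside an event whose probability decays faster than any power of $L$, uniformly in the pair.

$(\ast)$ *If $|z(\sigma^*)|<1$ and $\sqrt L/\ln L\le|D|\le\sqrt L\ln L$, there is an ascending path from $\sigma^*$ to $\sigma$ of length $|F|+o(L)$.*

On the same event $\sigma^*$ can be a maximum only if $|z(\sigma^*)|<1$. Indeed, by (10) below some $v_i$ lies within $1/4$ of $-z/(2|z|)$, and this mutation is beneficial when $|z|\ge1$.

For random $\sigma$, the expected fraction of genotypes $\sigma^*$ for which the exceptional event occurs, or $|F|$ is out of range, decays faster than any power of $L$. By Markov's inequality and (3), their number is w.h.p. $o(\mathcal N)$. Together with (2) this proves the first two claims of Theorem 2. The last follows by taking $\sigma^*$ to be the wild type.

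### 4.2. Tools and scales

We write $A\lesssim B$ if $A\le B(\ln L)^C$ for large $L$, with $C$ depending only on $n$. Split the sites outside $F$ into four *pools* of nearly equal size. Let $F_0$ consist of the first $\lceil\sqrt L\ln^2L\rceil$ sites of $F$.

Outside the exceptional event we have $|v_i|\le\ln L$ for all $i$, and
$$
\big|\#\{i\in I:v_i\in B\}-|I|\mu(B)\big|\lesssim1+\sqrt{|I|\mu(B)}. \tag{10}
$$
Here $\mu$ is the Gaussian measure and $I$ is $F$, $F_0$ or a pool. The bound holds simultaneously for all sets $B$ described by a bounded number of polynomial inequalities of bounded degree. It is the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1], applied with failure probability $e^{-\ln^2L}$. The rest of the argument is deterministic.

A vector is *pending* if it still has to be applied in order to reach $\sigma$. Initially these are the $v_i$ with $i\in F$. A *helper* is a previously unused vector $h$ from a pool, and applying it makes $-h$ pending. We need three elementary constructions.

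*Bundles.* Let $x$ be a long vector and $m=\lceil|x|\rceil$. By (10) we can choose $m$ vectors successively so that their $k$th partial sum is within $1/100$ of $kx/m$, as long as only a vanishing fraction of the index set is used. We call them a bundle for $x$. Bundles are taken from the first pool unless stated otherwise.

*Spirals.* Let $w_1,\dots,w_s$ be unit vectors with $w_l\cdot w_{l+1}\ge1/2$, and consider the polygonal line with vertices $4^l\rho w_l$. On each edge, the cosine of the angle between the edge and the position is at least $1/5$. Bundles for the edges therefore give an ascending path, even if the position is displaced by $o(\rho)$.

*Reordering.* The Steinitz lemma [17] states that vectors of norm at most one in $\mathbb R^n$ with zero sum can be ordered so that all partial sums have norm at most $n$. Suppose a set of our vectors has sum $z'-z$. Subtracting their mean, we find an order in which the path from $z$ stays within $2n\ln L$ of the segment $[z,z']$. This path is ascending if every vector $v$ of the set satisfies
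$$
\min(v\cdot z,\ v\cdot z')>2n|v|\ln L. \tag{11}
$$

Put $M=\lceil L^{1/(1000n)}\rceil$ and $r=\sqrt L/M$. Let $\epsilon_1=\pi/J_1$ and $\epsilon_2=\pi/J_2$, where $J_1=\lceil M\sqrt L\rceil$ and $J_2$ is the least multiple of $4M^2$ above $\sqrt L/M^2$. Up to constant factors,
$$
L\epsilon_1\asymp r,\qquad r\epsilon_1\asymp M^{-2},\qquad r\epsilon_2\asymp M,\qquad L\epsilon_2\asymp rM^3. \tag{12}
$$

Finally let $u(t)=e_1\cos t+e_2\sin t$. The *crossing angle* $t(v)\in[0,\pi)$ is the solution of $v\cdot u(t)=0$, so that $t(-v)=t(v)$. For a set $V$ of vectors we define
$$
\Phi_V(t)=\sum_{v\in V:\ t(v)\le t}v.
$$

### 4.3. Construction of the path

A vector $v$ is nearly neutral when $z$ points along $u(t(v))$. The plan is to turn $z$ through a half circle and to use each vector near its crossing angle. Done directly, this costs a radius of order $\sqrt L$, which is all that is available. One cause is that $\Phi$ fluctuates on the scale $\sqrt L$. The other is that the curvature of a sphere of radius $\rho$ contributes $1/\rho$ to each of $O(L)$ steps. Stages 2 and 3 remove these two obstacles. Stages 1 and 5 follow the absorbing method of combinatorics [18], in which a flexible structure is reserved at the start to take up leftovers at the end.

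**Stage 1: the reserve.** Choose a spiral with a bounded number of vertices that has $w_1=-e_1$, visits all the directions $\pm e_1,\dots,\pm e_n$, and ends at $D$. Reserve bundles from $F_0$ for its edges and for the segment from $0$ to its first vertex. Let $V_0$ be the set of remaining pending vectors. Their sum is $O(1)$.

**Stage 2: cancelling the fluctuations.** A *label* for $v$ is a multiple $t\in[0,\pi]$ of $\epsilon_2$ such that $v\cdot u(t)\ge\epsilon_2|v|$. Appendix F constructs an ascending path of at most $L^{0.51}$ helpers from $z(\sigma^*)$ to within $1/10$ of $e_1$. After $\lesssim r$ of their reversals are set aside, the others can be labelled so that, for all $t\in[0,\pi]$,
$$
\Big|\Phi_{V_0}(t)+\sum_{\text{label}\le t}v\Big|\lesssim r. \tag{13}
$$
We continue with a bundle to $re_1$ and set its reversals aside.

**Stage 3: reducing the number of vectors.** Appendix G continues the path with vectors of $V_0$ and $o(L)$ helpers. It ends at $-\rho e_1+y$, where $r/2\le\rho\lesssim r$ and $|y|\lesssim1$. Let $V_1$ consist of the unused vectors of $V_0$ and the reversals of these helpers. Then, for all $t\in[0,\pi]$,
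$$
\#\{v\in V_1:|v\cdot u(t)|\le3\epsilon_2|v|\}\lesssim r,\qquad|\Phi_{V_1}(t)-\Phi_{V_0}(t)|\lesssim r. \tag{14}
$$

**Stage 4: the half turn.** Set aside the vectors counted in (14) at $t=0$. For any other $v\in V_1$, the function $v\cdot u(t)/|v|$ is 1-Lipschitz and changes sign on $[0,\pi]$. We can thus give $v$ a label at which this function lies in $[\epsilon_2,2\epsilon_2]$. If $t$ lies between this label and $t(v)$, then $v$ is counted in (14) at $t$.

Let $S_j$ be the sum of all vectors with label at most $j\epsilon_2$, including those of stage 2, and put $S_{-1}=0$. By (13) and (14) there is an integer $r_1\lesssim r$ that exceeds $r$, the current radius and all $|S_j|$. A radial bundle and a spiral take us to $\rho_0e_1+O(1)$ with $100r_1\le\rho_0=O(r_1)$. We set their reversals aside.

Write $u_j=u(j\epsilon_2)$ and $m_j=u((j+\frac12)\epsilon_2)$, and let dots denote derivatives of $u$ at the same angles. For $-1\le j\le J_2$ define
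$$
d_j=S_j\cdot m_j,\qquad H_j=d_jm_j-2r_1\dot m_j-S_j.
$$
Then $H_j\perp m_j$, $|H_j|\le3r_1$ and $H_j\cdot\dot m_j\le-r_1$.

From the second pool choose a set $B_j$ of $r_1$ helpers with sum $H_j+O(1)$, as follows. Their projections on $m_j^\perp$ are chosen as in a bundle with steps $H_j/r_1$. The component $h\cdot m_j$ has modulus at most $\epsilon_2/100$, and its sign is opposite to that of the running sum. Each choice is made in a region containing at least $cL\epsilon_2$ pool vectors. Their crossing angles are within $\epsilon_2/50$ of $(j+\frac12)\epsilon_2$ modulo $\pi$, so at most $2r_1\ll L\epsilon_2$ of them have been used. Since $|h|\le4$ and $h\cdot\dot m_j\le-1/2$,
$$
h\cdot u_j\ge\epsilon_2|h|/20,\qquad-h\cdot u_{j+1}\ge\epsilon_2|h|/20\qquad(h\in B_j). \tag{15}
$$

In round $j=0,\dots,J_2$ we apply the vectors with label $j\epsilon_2$, the helpers $B_j$, and the reversals of $B_{j-1}$. In round 0 these reversals are replaced by new helpers whose negatives meet the conditions for $B_{-1}$. Up to $O(1)$, the displacement in round $j$ is
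$$
\Big[(d_j-d_{j-1})\cos\frac{\epsilon_2}2+4r_1\sin\frac{\epsilon_2}2\Big]u_j+(d_j+d_{j-1})\sin\frac{\epsilon_2}2\;\dot u_j. \tag{16}
$$

Suppose the round starts at $\rho_ju_j+O(1)$ with $\rho_j\ge100r_1$. All its vectors have positive component along $u_j$. It therefore ends at $\rho_j'u_j+y$, with $\rho_j'\ge\rho_j$ and $|y|\le2r_1\epsilon_2$. By (15) and the definition of a label, the scalar products in (11) are at least $3r_1\epsilon_2|v|$. Since $r_1\epsilon_2\ge cM$, the round can be made ascending.

Between rounds we apply a bundle leading to $\rho_{j+1}u_{j+1}$, where $\rho_{j+1}=(1+\epsilon_2)\rho_j'$. Its direction makes an angle of less than $60^\circ$ with $u_j$, so it is ascending. The radial terms in (16) sum to $O(r_1)$ and $(1+\epsilon_2)^{J_2}\le e^\pi$, so the radius remains $O(r_1)$. These bundles contain $O(r_1)$ vectors altogether. We set aside their reversals, along with those of $B_{J_2}$ and of the new helpers of round 0.

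**Stage 5: absorption.** Only the reserve and the $\lesssim r$ vectors set aside are still pending. The position has norm $\lesssim r$ and direction $-e_1+o(1)$. Apply the reserved bundles in order. Insert each vector $v$ that was set aside at a vertex with direction $w\in\{\pm e_i\}$ such that $v\cdot w\ge|v|/\sqrt n$. The path stays within $o(|D|)$ of the reserved polygonal line, so all steps are ascending.

Nothing is pending at the end, and so the path has reached $\sigma$. Each site of $F$ has mutated once and each helper twice. Stage 4 uses $O(J_2r_1)\lesssim L/M^3$ helpers and the other stages use $o(L)$, which proves $(\ast)$.

## 5. Summary and discussion

We have compared the number of maxima of FGM with the number accessible from a random genotype, at fixed $n$ and for $|Q|=O(\sqrt L)$. The two agree to leading order for $n\ge2$, where the phenotype can circle the optimum and accumulate mutations with almost no change in fitness. For $n=1$ a level set consists of two points. The phenotype must then alternate between the two sides, and it uses the overshooting mutations in decreasing order of size.

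This places FGM at two extremes among the known models. In uncorrelated landscapes the basin of a typical peak covers a nontrivial fraction of the genotypes, whereas in NK landscapes with bounded interactions long accessible paths are unlikely [8, 11]. In FGM the basin of a typical peak covers almost all genotypes for $n\ge2$ and a vanishing fraction for $n=1$.

The one-dimensional result also complements the discussion of fluctuations in [6]. At $Q=0$, where $\ln\mathcal N$ is self-averaging, $\ln\mathcal A$ has fluctuations of order $L$. The proof shows that they come from the smallest mutational effects of the landscape and not from the starting genotype.

Our theorems concern the existence of paths, and they say nothing about the probability that a population follows them. The paths rely on nearly neutral steps, which selection would not resolve in a small population. We have not found a closed form for $\gamma$. Whether Theorem 2 holds without reversions, and what happens for $|Q|\gg\sqrt L$, remain open.

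## Appendix A. Derivation of (3)

W.h.p. all $|\xi_i|$ exceed $2L^{-2}$, and then every genotype with $|z|\le L^{-2}$ is a maximum. Assume that $L$ is even, and otherwise fix $\tau_L=0$. Consider the genotypes with $\sum_is_i=0$, and write
$$
2z=\Xi+\sum_is_i\xi_i,\qquad\Xi=2Q+\sum_i\xi_i.
$$
The sums $\sum_is_i\xi_i$ are jointly independent of $\Xi$. We condition on $\Xi$, which w.h.p. satisfies $|\Xi|^2\le L\ln L$. In the AFHM it is zero.

Each of these genotypes has $|z|\le L^{-2}$ with the same probability $P\ge cL^{-(5n+1)/2}$. For two genotypes with overlap $|\sum_is_is_i'|\le L^{3/4}$, the joint Gaussian density gives the joint probability $(1+o(1))P^2$. The other pairs form a fraction $e^{-c\sqrt L}=o(P^2)$. By Chebyshev's inequality the count is w.h.p. at least $\frac12\binom L{L/2}P$, which gives (3).

## Appendix B. Block averages

Let $G$ be the distribution function of $|v_i|$. The ordered sizes can be represented as $G^{-1}(\Gamma_i/\Gamma_{L+1})$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. We take the first $\lfloor\sqrt L\rfloor$ of them to be the gaps of $\Pi$, and the others independent of $\Pi$.

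Consider the block at quantile $q=G(a)\in(0,1)$. We measure lengths in *local units*, in which the mean spacing $1/(LG'(a))$ is one. The gaps of the block then differ by $o(1)$ in probability from the corresponding $E_i$. The $j$th smallest size tends to
$$
\pi_j\,G'(a)/G'(0)=e^{-a^2/2}\pi_j.
$$

Only finitely many sequences of moves fit into a block of bounded length. Each is feasible on an open convex set of gap vectors, and a change of the slide sizes translates this set continuously. Hence $N_T$ is locally constant in the gaps and slide sizes, outside a null set of gaps. The same holds for $\widetilde N_T$ unless a subset sum of $e^{-a^2/2}\Pi$ equals $\eta T$, which excludes countably many $a$.

For almost every $q$ we may therefore replace the block by its idealised version, at the price of an event of vanishing probability. The logarithms are bounded by $T\ln2$, so this replacement can be made under the integral over $q$. Given $\Pi$, the idealised blocks beyond the first $\sqrt L$ pegs are independent. The law of large numbers gives (7). For $\widetilde N_T$ with spacers it gives the same formula with the additional factor $T/(T+\lceil10\eta T\rceil)$.

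## Appendix C. Derivation of (8)

*Margins.* Let $N^{(i)}$ count the patterns having a play in which all jumps over $x_1,\dots,x_i$ have margin greater than $\epsilon$. Write $N^{(i-1)}=A+B$ and $N^{(i)}=A+B'$, where $A$ counts the patterns without peg $i$. Since $B\ge B'\ge1$,
$$
\ln N^{(i-1)}-\ln N^{(i)}\le\ln B-\ln B'.
$$

Now widen the gaps adjacent to $x_i$ by $\epsilon$. In a play that jumps $x_i$, shift all earlier positions by $-\epsilon$ and all later ones by $+\epsilon$. This raises the margin at $x_i$ by $\epsilon$ and changes no other margin. Thus $B'$ for the widened gaps equals $B$ for the original gaps.

The laws of the two gap vectors are within $2\epsilon$ in total variation, and $0\le\ln B'\le T$. Hence $\langle\ln B-\ln B'\rangle\le2\epsilon T$. Summing over $i$,
$$
\langle\ln N_T-\ln N^{(T)}\rangle\le2\epsilon T^2=2\sqrt T. \tag{C.1}
$$
In particular $T^{-1}\ln N^{(T)}\to\gamma$ in mean.

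*Weights.* We may assume $\gamma=\gamma(\Pi)>0$. Cover the block by $m=(1+o(1))T/t$ intervals of fixed length $t$, and let $Y_i$ be the logarithm of the number of patterns on the pegs in the $i$th interval. By (4) and the law of large numbers, $\langle(Y_i-\gamma t)_+\rangle=o(t)$ as $t\to\infty$.

In a play of weight at least $\eta T$, the slides larger than $2t$ have total size at least $\eta T-O(1)$. Such a slide sweeps a length $2\pi_j$ containing no peg of the pattern. At least half of this length consists of whole intervals. Summing over the possible sets of empty intervals, we find that the number of these patterns is at most
$$
2^m\exp\Big[\gamma(1-\eta)T+o(T)+\sum_{i\le m}(Y_i-\gamma t)_+\Big].
$$
For large fixed $t$ this is w.h.p. below $e^{\gamma(1-\eta/2)T}$, which is negligible compared with $N^{(T)}$. This proves (8).

## Appendix D. Derivation of (9)

Fix a small $\delta>0$. Slides with sizes in $[\delta/3,\delta/2]$ bring the initial position into $[-1/\delta-2\delta,-1/\delta-\delta]$. We use only blocks whose sizes lie in $[\delta,1/\delta]$.

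Consider one block in local units, with its first peg at $0$, and put $\ell=T^{0.9}$. Call the block *good* if the following conditions hold.

1. The block lies in $[0,2T]$, and the previous block ends before $-9\eta T$.
2. Every subinterval of $[-20T,20T]$ of length $\ell/100$ contains pegs of both colours. So does every interval $[-1.1d,-d]$ with $d\ge T$ that corresponds to sizes below $2/\delta$.
3. Every subinterval of $[-4.2\ell,-3.8\ell]$ of length $\epsilon/2$ contains a number $x-x'+x''$. Here $x,x',x''$ are pegs of colours $+,-,+$, with $|x+6\ell|\le\ell/10$ and $|x'+4\ell|\le\ell/10$.

The probability that a block is good tends to one as $L\to\infty$ and then $T\to\infty$, at a rate independent of $\Pi$. For condition 1 this is the law of large numbers. For condition 2 it is a union bound, since the density of pegs in the relevant range is at least $c(\delta)>0$.

For condition 3 we pass to the Poisson limit of the pegs. There are of order $\ell^2$ differences $x-x'$, and the expected number of pairs of them within $\epsilon$ of each other is $O(\ell^3\epsilon)=o(\ell^2)$. So w.h.p. $c\ell^2$ of them are $\epsilon$-separated. For a given target interval of length $\epsilon/4$, the suitable values of $x''$ then fill a subset of $[-2.5\ell,-1.5\ell]$ of measure at least $c'T^{0.3}$. The chance that this set contains no peg of colour $+$ is at most $e^{-c'T^{0.3}/2}$. A union bound over $O(\ell/\epsilon)$ targets finishes the estimate.

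By condition 2, one or two jumps within $[-20T,20T]$ lead from any point to within $\ell/20$ of any point at least $\ell$ further on, on either side. For this we use pegs near the midpoint or near the two quarter points. We call it a coarse move.

Now choose a pattern counted by $\widetilde N_b$ in a good block. If it has at most two pegs, skip the block. Otherwise delete the first and last jump of its play. The truncated play starts at some $y''\in[0,2T]$, and we prepare it in four steps.

- While the position is $-d<-20T$, jump a peg in $[-0.66d,-0.6d]$. We arrive in $[-20T,-9\eta T]$.
- Give the slides of the play their required colours. Correct those that can be used on the present side, make one short jump, and correct the rest. This advances the position by at most $2\eta T+\ell$.
- Make a coarse move to a point $y$ near $-7\ell$ on the negative side. Also select the pegs of a coarse move from $-\ell$ on the positive side towards $y''$ on the required side. Jumps are isometries, so this move maps some $y'$ within $\ell/20$ of $-\ell$ exactly to $y''$.
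- Jump $x,x',x''$, landing at $2(x-x'+x'')-y$. By condition 3 this can be made to lie within less than $\epsilon$ of $y'$. Then make the selected coarse move.

The truncated play can now be executed, because its margins exceed $\epsilon$. It ends before the last peg of the block. After the last good block we continue to any maximum.

In the final genotype, each truncated pattern is a consecutive stretch of the mutated sites of its block. At most $(T+1)^4$ patterns per block are thus compatible with a given maximum, and
$$
\mathcal A\ge\prod_{b\text{ good}}\frac{\widetilde N_b}{(T+1)^4}.
$$
Appendix B now gives (9), if we let $\delta\to0$ sufficiently slowly with $T$.

## Appendix E. Edges of the distribution

*Lower edge.* A slide larger than the block cannot be used, so for $\nu>0$
$$
\gamma(\emptyset)\le\gamma(\nu\Pi)\le T^{-1}\langle\ln N_T(\emptyset)\rangle+\mathbb P(x_T>2\nu\pi_1).
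$$
Since $\pi_1$ is unbounded, the support of $\Sigma$ begins at $\gamma(\emptyset)$.

Without slides, a sequence of positions $y_0<y_1<\dots<y_m$ requires pegs of prescribed colours at the midpoints. Each jump contributes a factor $1/2$ from the colour and a factor $1/2$ from the Jacobian. For given $y_0$ and side, the expected number of sequences with $y_m\le y_0+R$ is therefore
$$
\sum_m\frac{(R/4)^m}{m!}=e^{R/4}.
$$
Take $R=(1+\eta)T$, so that w.h.p. $x_T\le R$. A pattern counted by $N^{(T)}$, with its first and last peg deleted, can be played within $[0,R]$ from an interval of starting points of length $2\epsilon$. Integration over $y_0$ and Markov's inequality give $N^{(T)}\le e^{R/4+o(T)}$ w.h.p. By (C.1), $\gamma(\emptyset)\le1/4$.

To see that $\gamma(\emptyset)>0$, return to Appendix D. On arriving in $[-20T,-9\eta T]$ before a good block, jump either of two pegs within distance $\ell$. Then proceed to the next good block without sliding. Different choices give different sets of pegs, and the expected number of good blocks is proportional to $L$. On the other hand, (7) for the empty set of slides bounds the number of these sets by $e^{\gamma(\emptyset)L+o(L)}$.

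*Upper edge.* The colours $c_i$ along a pattern alternate. Nonempty alternating sets correspond to nonconstant *side sequences* $\omega_0,\dots,\omega_T\in\{\pm1\}$ with $\omega_i\in\{\omega_{i-1},c_i\}$. The numbers $X,Y$ of side sequences ending in $+$ and $-$ evolve by
$$
(X,Y)\mapsto(X+Y,Y)\quad\text{or}\quad(X,X+Y).
$$
Hence $Z_T=X+Y$ grows at rate $\lambda$, and $\gamma(\Pi)\le\lambda$ for every $\Pi$. From $\langle Z_T\rangle=2(3/2)^T$ we get $\lambda\le\ln\frac32$. The mean increment of $\ln(XY)$ is $\frac12\ln[(X+Y)^2/(XY)]\ge\ln2$, so $\lambda\ge\frac12\ln2$.

Call a side sequence *balanced* if $|\sum_{i=k}^{k'}\omega_i(x_{i+1}-x_i)|\le\eta T/10$ for all $k\le k'$. To count these, cut the block into pieces of $t$ pegs and choose a side sequence uniformly in each piece. The contributions of the pieces to the sum are independent, identically distributed and symmetric. So w.h.p. all partial sums are $o(T)$ for at least half of the choices.

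On the initial run of equal colours in each piece, overwrite $\omega_i$ by $c_i$. This yields a valid side sequence for the whole block. It identifies at most $t+2$ choices per piece, and w.h.p. it changes the sums by $O(T/t)$. Since $\langle\ln Z_t\rangle\ge\lambda t$, for large $t$ there are w.h.p. at least $e^{(\lambda-\eta/2)T}$ balanced sequences.

Suppose that the slides of size at most $\epsilon/2$ have total size at least $\eta T$. Suppose also that all gaps exceed $4\epsilon$, which holds w.h.p. Select some of these slides, with total size less than $\eta T$, and colour them so that each colour has total size at least $\eta T/5$.

Every balanced sequence can then be played, by sliding before each jump until the margin lies in $(\epsilon,2\epsilon]$. The net size transferred between the colours is at most $\eta T/20+O(T\epsilon)$, so neither colour runs out. Hence $\langle\ln\widetilde N_T\rangle\ge(\lambda-\eta)T$ for large $T$.

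With positive probability $\Pi$ has $T^4$ points in $[\epsilon/4,\epsilon/2]$. Then $\nu\Pi$ has the required supply of small slides for all $1/T\le\nu\le1$. By (9), $\Sigma\ge\lambda-12\eta$ on this event when $T$ is large. This completes the proof of Theorem 1.

## Appendix F. Derivation of (13)

Put $K=2M^2$ and $\alpha=K^{-2}$. Helpers are taken from the third pool.

*Following an itinerary.* Let $p_0=z(\sigma^*)$, and let $p_1,\dots,p_m$ be points of the unit sphere with $m\le L^{0.51}$ and $|p_k-p_{k-1}|\ge\alpha$. We claim that there is a path of helpers whose $k$th point $z_k$ lies in
$$
U_k=\{x:\ |x-p_k|<\alpha/10,\ \ 1+(k-1)\Delta<|x|<1+k\Delta\},\qquad\Delta=L^{-0.53}.
$$
Such a path is ascending.

The set $U_k$ has volume at least $c\alpha^{n-1}\Delta$. By (10), $U_k-z_{k-1}$ contains at least $2L^{0.45}$ pool vectors. Assume inductively that at most $L^{0.45}$ of them have been used. This leaves at least $L^{0.45}$ candidates for $z_k$.

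Let $h$ be a used helper, so that $|h|\ge\alpha/2$. If $x\in U_k$ and $x+h\in U_{k+1}$, then $x\cdot h$ is confined to an interval of length $O(\Delta)$. A slab of width $w$ meets a sphere of radius near one in measure $O(\sqrt w)$. These $x$ therefore fill a volume $O(\Delta^{3/2}\alpha^{-1/2})\le L^{-0.79}$, and by (10) they include at most $L^{0.22}$ candidates.

On average over the candidates, $U_{k+1}-z_k$ thus contains at most $1+L^{0.51+0.22-0.45}<L^{0.45}$ used helpers. Some candidate continues the induction, which proves the claim.

*The fluctuations to be cancelled.* For an interval $I\subset[0,\pi)$ and $s\in I$, let $w_I$ be the sum of the $v\in V_0$ with $t(v)\in I$. Then
$$
|w_I|\lesssim1+\sqrt{L|I|},\qquad|w_I\cdot u(s)|\lesssim|I|\big(1+\sqrt{L|I|}\big). \tag{F.1}
$$
To see this for $F$ in place of $V_0$, write the sum of $v\cdot e$ as the integral over $x>0$ of $\#\{v\cdot e>x\}-\#\{v\cdot e<-x\}$. Within the wedge $t(v)\in I$ the two sets have equal Gaussian measure, so (10) applies. The integral extends to $\ln L$ for a unit vector $e$, and to $|I|\ln L$ for $e=u(s)$. Removing the reserve preserves the bounds, since $F_0$ has $\lesssim1+\sqrt L|I|$ vectors in the wedge.

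Divide $[0,\pi)$ into $K$ equal intervals $I_k$ with midpoints $s_k$, and let $g_k$ be the projection of $w_{I_k}$ on $u(s_k)^\perp$. By (F.1), and because $V_0$ has sum $O(1)$,
$$
|g_k|\lesssim r,\qquad\Big|\Phi_{V_0}(t)-\sum_{s_k\le t}g_k\Big|\lesssim r,\qquad\Big|\sum_kg_k\Big|\lesssim r. \tag{F.2}
$$

*Triangles.* Put $u=u(s_k)$ and expand $g_k$ in the basis $\dot u,(\dot u+e_3)/\sqrt2,\dots,(\dot u+e_n)/\sqrt2$. Write a term of the expansion as $ab$, with $|b|=1$ and $0\le a\lesssim r$. Decompose $b=b'+b''$ with $b'\parallel e_1$ and $b''\perp e_1$. Both parts have length at least $c/K$, because $s_k$ is at least $\pi/(2K)$ away from $0$, $\pi/2$ and $\pi$.

The three vectors
$$
-2b+\alpha u,\qquad2b'+\alpha\big[e_2-(1+u\cdot e_1)e_1\big],\qquad2b''+\alpha\big[e_1-(1+u\cdot e_2)e_2\big]
$$
sum to zero. Their scalar products with $u$, $e_2$ and $e_1$, respectively, equal $\alpha$. They form a triangle with one angle $\pi/2+O(K\alpha)$ opposite a side of length $2+O(\alpha)$, so the circumradius is $1+O(\alpha)$.

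Rescale this triangle and inscribe it in the unit sphere. Let the itinerary go round it $\lfloor a/2\rfloor$ times, with steps opposite to the three vectors. Do this for all terms and all $k$. Add $O(K)$ connecting steps so that the itinerary ends at $e_1$, and set their reversals aside. The total number of steps is $\lesssim Kr$, hence below $L^{0.51}$.

The other reversals lie within $O(\alpha)$ of $-2b$, $2b'$ or $2b''$. Their scalar products with $u$, $e_2$ or $e_1$ are at least $\alpha/4$. They can therefore be given the labels $s_k$, $\pi/2$ or $0$, respectively, all of which are multiples of $\epsilon_2$.

Up to a total error $\lesssim Kr\alpha+K\lesssim r$, the vectors labelled $s_k$ sum to $-g_k$. Those labelled $\pi/2$ and $0$ sum to the components of $\sum_kg_k$ parallel and perpendicular to $e_1$. Now (13) follows from (F.2).

## Appendix G. Derivation of (14)

We cancel nearly opposite vectors in pairs, in the spirit of the differencing method for number partitioning [19]. Put $t_j=j\epsilon_1$ and $\delta=M^{-9}$, and let $P$ be the projection on the plane of $e_1$ and $e_2$. For $2\le j\le J_1-2$ define
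$$
C_j=\big\{v:\ |Pv|\ge M^{-3}|v|,\ \ \sin\epsilon_1<v\cdot u(t_j)/|Pv|<\sin2\epsilon_1\big\},
$$
and let $C_j$ be empty for the other $j\in\{0,\dots,J_1\}$. These classes are disjoint, and each contains $\lesssim r$ vectors of $V_0$. They cover all but $\lesssim r$ of the vectors of $V_0$ with $|Pv|\ge M^{-3}|v|$.

We treat the classes in order. In class $j$ we write $u=u(t_j)$ and $z=\rho u+y$ with $y\perp u$, and we denote the projection of $v$ on $u^\perp$ by $v_\perp$. Throughout we will have $r/2\le\rho\le1/\epsilon_1$ and $|y|\lesssim1$.

*Runs.* Tile $u^\perp$ by cubes of side $\delta$, with a vertex at the origin, and subdivide $C_j$ according to the cube containing $v_\perp$. Opposite cubes give sets of equal Gaussian measure. By (10) their counts in $V_0$ differ by $\lesssim\sqrt r$.

A *run* consists of $2M^3$ vectors taken alternately from the cubes with centres $c$ and $-c$. There are $\lesssim M^{9n}$ occupied cubes, so all but $L^{0.3}$ vectors of the class can be grouped into $\lesssim r/M^3$ runs.

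Suppose a run starts with $|y+c/2|\lesssim\delta$. Then $|2y+v_\perp|\lesssim M^{-6}$ at each of its steps. In
$$
|z+v|^2-|z|^2\ge2\rho\,v\cdot u+v_\perp\cdot(2y+v_\perp)
$$
the first term is at least a constant times $M^{-5}|v|$ by (12). The run is therefore ascending.

*Moving between runs.* We use helpers from the fourth pool with $h\cdot u\in[\epsilon_2,2\epsilon_2]$ and with $h_\perp$ within $1/2$ of $\pm\dot u$. They are ascending because $\rho\epsilon_2\gg|y|$. Their crossing angles are within $4\epsilon_2$ of $t_j$ modulo $\pi$.

We claim that any displacement $x\perp u$ with $|x|\le1/4$ can be added to $y$, up to $O(\delta)$, by two such helpers. If so, $\lesssim1$ helpers suffice to prepare a run, or to reset $y$ to $O(1)$ at the end of a class. Each class then uses $\lesssim r/M^3$ helpers. Inductively, the number of used helpers in the present region is $\lesssim(\epsilon_2/\epsilon_1)r/M^3\lesssim r$.

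Consider the pairs of cubes of side $\delta$ centred at $\dot u+q$ and $-\dot u+x-q$, where $q$ runs over a lattice of spacing $\delta$ with $|q|\le1/8$. There are of order $\delta^{1-n}$ disjoint pairs. By (10), each cube contains the projections of order $L\epsilon_2\delta^{n-1}$ suitable pool vectors. Exhausting one cube in every pair would take of order $L\epsilon_2\asymp rM^3$ used helpers. Some pair is therefore available, which proves the claim.

Passing to the next class changes $y$ by $O(1)$ and $\rho$ by $\lesssim\epsilon_1$. The total increase of $\rho$ is $\lesssim L\epsilon_1+J_1(r/M^3)\epsilon_2\lesssim r$, and its total decrease is $\lesssim1$. This justifies the assumed bounds on $\rho$ and $y$. Altogether $\lesssim L/M^3$ helpers are used.

*The first bound in (14).* The vectors of $V_1$ with $|v\cdot u(t)|\le3\epsilon_2|v|$ are of four kinds.

- Those with $|Pv|<M^{-3}|v|$ number $\lesssim L\epsilon_2M^{-3}\lesssim r$ by (10).
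- The others that belong to no class number $\lesssim r$.
- Those left over from the runs come from $O(M^3\epsilon_2/\epsilon_1)=O(M^6)$ classes, and number $O(M^6L^{0.3})\le r$.
- The reversals of helpers come from $O(\epsilon_2/\epsilon_1)$ classes, and number $\lesssim r$.

*The second bound in (14).* The difference $\Phi_{V_0}(t)-\Phi_{V_1}(t)$ is the sum of all steps of this stage with crossing angle at most $t$. Compare it with the sum of the steps taken in the classes with $t_j\le t$. The latter is a displacement of the path, so it has norm $\lesssim r$. The two sums differ only through runs in $O(1)$ classes, and through helpers in the classes within $4\epsilon_2$ of $0$, $t$ or $\pi$. These are $\lesssim r$ vectors, which proves (14).
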